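# Block-QMR versus unrestarted block-GMRES with random starting blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Block-QMR solves nonsymmetric linear equations with several right-hand sides by short recurrences, so it is never restarted. We compare it, in exact arithmetic, with unrestarted block-GMRES. Suppose the matrix is diagonalizable and the left and right starting blocks are standard Gaussian. Then with high probability every block-QMR residual, at every step, is within a common factor of the corresponding block-GMRES residual. The factor is a polynomial of high degree in the order $n$ and the eigenvector condition number, divided by a relative eigenvalue gap. This gap ignores multiple eigenvalues and clusters no larger than the block size. No look-ahead is needed. The gap cannot be dropped: for real symmetric matrices and independent starting blocks of size two, the worst factor is $\exp(n^{1/2+o(1)})$.

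*Keywords:* Linear equations; Block methods; QMR; GMRES; Nonsymmetric Lanczos; Random starting vectors

## 1. Introduction

There are two main kinds of block Krylov methods for nonsymmetric systems with $p$ right-hand sides. Block-GMRES [18] gives the smallest possible residuals, but it stores its whole basis. Block-BiCG [16] and block-QMR [7,17] store $O(p)$ vectors, but their bases are not orthogonal. Even for $p=1$, only special matrices allow orthogonal bases from short recurrences [5].

Morgan [14] showed how much block-GMRES can lose by restarting, and he recovered much of the loss by deflating eigenvalues. In his tests with random right-hand sides, block-QMR did well on the difficult problems with no such help. His explanation was that it combines large subspaces and so deflates eigenvalues by itself. This presumes that block-QMR extracts from its subspace nearly all that block-GMRES would. Here we examine whether it does.

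The standard comparison of QMR with GMRES involves the condition number of the Lanczos basis [8,15], which is not known in advance. Exact breakdown is a nongeneric event [11], but genericity gives no bound on this number. Near-breakdowns are treated by look-ahead or by enlarging the block [1,2]. Sketched biorthogonalization has also been proposed, though it gives up the short recurrences [9]. Random block Krylov matrices have been analyzed for symmetric problems [4,13], where the projections are orthogonal. We know of no published polynomial bound on the conditioning of the nonsymmetric block Lanczos basis.

In this paper we give such a bound. Let $A$ be nonsingular and diagonalizable, with eigenvector condition number $\kappa$. Let the two starting blocks have independent standard normal entries. We prove that in exact arithmetic, with probability at least $1-\delta$,

$$\|r_m^{\rm QMR}\|\le \gamma\,(n\kappa/\delta)^{c}\,\|r_m^{\rm GMRES}\|$$

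for all steps $m$ and all $p$ right-hand sides. Here $c$ is an absolute constant and $1/\gamma$ is the relative gap defined in Section 3. The comparison is with the actual block-GMRES residual, so it includes all gains from deflation and from combining the subspaces. Our value of $c$ is large. The result says that block-QMR falls behind by at most $O(\log(n\kappa\gamma/\delta))$ digits, but it is not a usable numerical estimate.

Section 2 describes the methods, and Section 3 gives the assumptions and two preliminary lemmas. Section 4 proves the bound and then shows that some dependence on the gap is necessary.

## 2. Block methods without restarting

We define the methods and reduce their comparison to a question about projectors. Arithmetic is exact throughout. Norms are 2-norms unless marked, and transposes do not conjugate. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

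### 2.1. Block-GMRES and block-QMR

Let $A$ be a real or complex $n$ by $n$ matrix, with $n\ge2$ and $1\le p\le n$. The $n$ by $p$ matrix $B$ holds the initial residuals, and $W$ is the left starting block. Let $K_m$ and $L_m$ be the first $m$ columns of

$$[B,AB,A^2B,\ldots]\qquad\text{and}\qquad[W,A^TW,(A^T)^2W,\ldots].$$

We do not require $m$ to be a multiple of $p$. Let $\mathcal K_m$ be the range of $K_m$, and let $n_*$ be the dimension of the whole block Krylov space. For $b$ in the range of $B$, the block-GMRES residual $r_m^G$ is the shortest vector in $b-A\mathcal K_m$.

Suppose $H_m=L_m^TK_m$ is nonsingular for every $m\le n_*$, and define the oblique projectors

$$\Pi_m=K_mH_m^{-1}L_m^T.$$

The LU factorization of $H_{n_*}$ gives biorthogonal unit vectors $v_j$ and $\tilde v_j$ whose first $m$ members span the ranges of $K_m$ and $L_m$. Thus

$$\Pi_m=\sum_{j\le m}\frac{v_j\tilde v_j^T}{\tilde v_j^Tv_j}.\tag{1}$$

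These are the Lanczos vectors of [1], without look-ahead. They satisfy short recurrences, since $\tilde v_i^TAv_j=0$ for $|i-j|>p$.

Each vector in $b-A\mathcal K_m$ is a combination of the first $\min(m+p,n_*)$ vectors $v_j$. The block-QMR residual $r_m^Q$ is the one with the shortest coefficient vector [7]. The block-BiCG residual $r_m^B$ is the one with $L_m^Tr_m^B=0$. The next lemma is Nachtigal's comparison [15], written in terms of the projectors.

**Lemma 1.** *Suppose $\|\Pi_m\|\le\Gamma$ for all $m\le n_*$. Then $|\tilde v_j^Tv_j|\ge1/(2\Gamma)$, the matrix $V=[v_1,\ldots,v_{n_*}]$ has condition number at most $2n\Gamma$, and $\|r_m^Q\|\le2n\Gamma\|r_m^G\|$ for all $m$ and $b$.*

**Proof.** By (1), $1/|\tilde v_j^Tv_j|=\|\Pi_j-\Pi_{j-1}\|\le2\Gamma$. Biorthogonality then gives $|z_j|\le2\Gamma\|Vz\|$ for every $z$. So $\|z\|\le2\Gamma\sqrt n\,\|Vz\|$, while $\|Vz\|\le\sqrt n\,\|z\|$. Finally, the coefficient vector of $r_m^Q$ is no longer than that of $r_m^G$. □

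The same proof applies if the basis is normalized by blocks, with an orthonormal basis for the range of each $\Pi_{jp}-\Pi_{(j-1)p}$.

### 2.2. Comparing the methods

**Example 1.** Table 1 collects counts from Tables 3 and 5 of [14]. Block-GMRES$(90,3)$ restarts at dimension 90, and block-GMRES-DR$(90,3,18)$ also keeps 18 approximate eigenvectors. Block-QMR uses two matrix–vector products per step, one with $A$ and one with $A^T$. On all five problems it therefore takes about as many steps as the best deflated method, whether or not deflation matters.

Table 1
Matrix–vector products reported in [14], three random right-hand sides

| | Matrix 1 | Matrix 2 | Matrix 3 | Matrix 4 | Sherman4 |
|---|---|---|---|---|---|
| Block-GMRES$(90,3)$ | stalls | 1270 | 314 | 342 | 946 |
| Block-GMRES-DR$(90,3,18)$ | 412 | 371 | 263 | 336 | 295 |
| Block-QMR | 786 | 712 | 544 | 714 | 540 |
| Ratio of QMR to GMRES-DR | 1.9 | 1.9 | 2.1 | 2.1 | 1.8 |

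We will establish two points.

*Point 1:* For diagonalizable matrices and Gaussian starting blocks, block-QMR follows unrestarted block-GMRES up to a factor polynomial in $n$, $\kappa$ and the reciprocal gap.

*Point 2:* With no condition on the gap, a polynomial factor is impossible, already for $p=2$ and $\kappa=1$.

## 3. Random starting blocks

Write $\|(B,W)\|_F^2=\|B\|_F^2+\|W\|_F^2$. We call $(B,W)$ a *Gaussian start* if

$$(B,W)=(B_0,W_0)+\mathcal L\xi,$$

where $\xi$ is a real standard normal vector of some length $N$, and $\mathcal L$ is a complex linear map of $\mathbb C^N$ onto $\mathbb C^{2np}$. Let $\sigma>0$ be the smallest of the $2np$ singular values of $\mathcal L$. The *parameter* of the start is

$$\rho=\big(\mathbb E\|(B,W)\|_F^2\big)^{1/2}/\sigma\ \ge 1.$$

**Example 2.** The following cases are covered.

(a) If all entries of $B$ and $W$ are independent standard normal, real or complex, then $\rho=\sqrt{2np}$. Multiplying $B$ on the right by a nonsingular upper triangular matrix changes no $\Pi_m$. So the related right-hand sides of [14, Example 4] are covered too.

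(b) If $B$ is complex standard normal and $W=\overline B$, then $\mathcal L$ can be taken unitary, and again $\rho=\sqrt{2np}$. This is the usual choice of left block.

(c) Let $A$ be nonsingular and let $B_0\neq0$ be any given block of right-hand sides. Take the initial guess $tG$ and the left block $t\|A\|G'$, where $G,G'$ are independent standard normal and $t=\|B_0\|_F/(\|A\|\sqrt{np})$. Then $B=B_0-tAG$ and $\rho\le\sqrt{3np}\,\operatorname{cond}(A)$.

A real random $B$ with $W=B$ is not a Gaussian start.

From now on $A=Z\Lambda Z^{-1}$ with $\Lambda$ diagonal, and $\kappa=\|Z\|\|Z^{-1}\|$. For each distinct eigenvalue $\lambda$, let $P_\lambda$ be the spectral projector, and let $\nu_\lambda$ be the smaller of $p$ and the multiplicity. Let $\Delta$ be the diameter of the spectrum. Let $g$ be the largest number in $(0,\Delta]$ such that

$$\sum_{\mu:\,|\mu-\lambda|<g}\nu_\mu\le p\qquad\text{for every eigenvalue }\lambda,\tag{2}$$

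and put

$$\gamma=\Delta/g.$$

If there is only one eigenvalue, put $\gamma=1$. The number $g$ is at least the smallest distance between distinct eigenvalues. It can be much larger, because (2) allows groups of up to $p$ eigenvalues to be arbitrarily close. A similar higher-order gap appears in [13].

Scale $Z$ so that $\|Z\|=\|Z^{-1}\|$, and replace $(A,B,W)$ by $(\Lambda,Z^{-1}B,Z^TW)$. This replaces $\Pi_m$ by $Z^{-1}\Pi_mZ$ and gives a Gaussian start with parameter at most $\kappa\rho$. So it is enough to study diagonal matrices. For these, each $P_\lambda$ is a coordinate projector, and exchanging $B$ and $W$ transposes $\Pi_m$.

**Lemma 2.** *Let $A$ be diagonal and let $(B,W)$ be a Gaussian start. With probability one, $n_*=\sum_\lambda\nu_\lambda$, and $H_m$ is nonsingular for $m\le n_*$. Also, for $1\le m<n_*$ and each $P=P_\lambda$, the four matrices*

$$W^TP\Pi_mP,\quad W^TP(I-\Pi_m)P,\quad P\Pi_mPB,\quad P(I-\Pi_m)PB\tag{3}$$

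*are nonzero with probability one.*

**Proof.** The Krylov space lies in the sum of the ranges of the $P_\lambda B$, so $n_*\le\sum\nu_\lambda$. A nonzero polynomial in $(B,W)$ is a nonzero polynomial in $\xi$, and so it vanishes with probability zero. It is therefore enough to find one pair $(B,W)$ for each assertion.

Let $m\le\sum\nu_\lambda$. Choose a set $\mathcal I$ of $m$ coordinates, with at most $\nu_\mu$ belonging to each $\mu$. List them with equal eigenvalues adjacent. Set the corresponding rows of $B$ to $e_1^T,\ldots,e_p^T,e_1^T,\ldots$ cyclically, set the other rows to zero, and take $W=B$. After permutations, the rows of $K_m$ in $\mathcal I$ form a direct sum of square Vandermonde matrices, each with distinct nodes. So $H_m$ is nonsingular, and $\Pi_m$ is the coordinate projector onto $\mathcal I$. If $\mathcal I$ includes a coordinate of $\lambda$, the first matrix in (3) is nonzero.

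If $m<\sum\nu_\mu$, we may instead give $\mathcal I$ fewer than $\nu_\lambda$ coordinates of $\lambda$. Take a coordinate $i\notin\mathcal I$ of $\lambda$. Change row $i$ of $W$ to a vector outside the span of the other rows belonging to $\lambda$. Then $H_m$ is unchanged and $\Pi_me_i$ is supported on $\mathcal I$, so $W^TP(I-\Pi_m)e_i\ne0$. Exchanging $B$ and $W$ handles the last two matrices. □

We also need the fact that a polynomial in Gaussian variables is rarely much smaller than its gradient. This fact and the rotation argument for it are due to Kane [12]. We include a proof that allows complex coefficients.

**Lemma 3.** *If $f$ is a nonzero complex polynomial of degree at most $k$ and $\xi$ is a real standard normal vector, then for all $t>0$,*

$$\Pr\{\|\nabla f(\xi)\|>t|f(\xi)|\}\le48k^2/t.$$

**Proof.** Let $\zeta$ be an independent copy of $\xi$, and put $h(\theta)=f(\xi\cos\theta+\zeta\sin\theta)$. Then $h(\theta)=e^{-ik\theta}q(e^{i\theta})$, where $q$ is almost surely a nonzero polynomial of degree at most $2k$. If its roots are $z_j$, then

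$$|h'/h|\le k+\sum_j|e^{i\theta}-z_j|^{-1}.$$

For $u\ge2k$, the inequality $|h'/h|>u$ forces $e^{i\theta}$ to lie within $4k/u$ of a root. This happens on at most a fraction $8k^2/u$ of the circle. By rotation invariance, the distribution of $h'(\theta)/h(\theta)$ does not depend on $\theta$. Hence

$$\Pr\{|\zeta^T\nabla f(\xi)|>u|f(\xi)|\}\le8k^2/u,$$

and this is trivial for $u<2k$. The real or the imaginary part of $\nabla f$ has norm at least $\|\nabla f\|/\sqrt2$. So, given $\xi$, we have $|\zeta^T\nabla f|\ge\|\nabla f\|/3$ with probability at least $1/2$. Take $u=t/3$. □

## 4. The new bound

We drop the subscript $m$ when it is fixed. For diagonal $A$, Lemma 3 readily bounds the products $\Pi_{ij}\Pi_{ji}$. If $p=1$, then $H$ is symmetric, so $\Pi_{ij}B_jW_i=\Pi_{ji}B_iW_j$ and the product controls each factor. For $p\ge2$ there is no such symmetry, and one entry might be huge while the opposite one is tiny. Our approach is to prove a *lower* bound on the opposite entry. It comes from a $2p$ by $2p$ matrix that cannot be small, because its determinant is one.

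### 4.1. Varying the starting blocks

Let $R(x)=(xI-A)^{-1}$, and let $N(x)$ be the first $m$ columns of $[I_p,xI_p,x^2I_p,\ldots]$. Define

$$\begin{aligned}S_1(x)&=N(x)H^{-1}L^T, & U_1(x)&=(I-\Pi)R(x)B,\\ S_2(x)&=W^TR(x)(I-\Pi), & U_2(x)&=KH^{-1}N(x)^T.\end{aligned}$$

For $x\ne y$ outside the spectrum, put $s=x-y$ and

$$T=\begin{bmatrix}T_{11}&T_{12}\\T_{21}&T_{22}\end{bmatrix}=\begin{bmatrix}I-sS_1(y)R(x)B& sN(y)H^{-1}N(x)^T\\ sW^TR(y)U_1(x)& I+sW^TR(y)U_2(x)\end{bmatrix}.$$

All of these are rational functions of $(B,W)$. A dot denotes the derivative in a direction $(\dot B,\dot W)$. For a $p$ by $p$ matrix $E$, we use two types of direction at $x$:

$$\text{type 1: }\ \dot B=R(x)BE,\ \ \dot W=0;\qquad\text{type 2: }\ \dot B=0,\ \ \dot W^T=EW^TR(x).$$

These are infinitesimal analogues of Schlesinger transformations [10]. The identity $\det T=1$ below corresponds to the unit determinant in the Riemann–Hilbert description of orthogonal polynomials [6]. We prove what we need directly.

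**Lemma 4.** *Suppose $H$ is nonsingular, and let $j,k\in\{1,2\}$. In a direction of type $k$ at $x$,*

$$\dot\Pi=U_k(x)ES_k(x),\tag{4}$$

$$(-1)^{j-1}s\,\dot S_j(y)=T_{jk}ES_k(x)-\delta_{jk}ES_j(y),\tag{5}$$

*where $\delta_{jk}$ is the Kronecker symbol. Furthermore $\det T=1$, and*

$$\sqrt{\|T_{11}\|\,\|T_{22}\|}+\sqrt{\|T_{12}\|\,\|T_{21}\|}\ \ge\ 1.\tag{6}$$

**Proof.** Put $X=H^{-1}L^T$, so that $XK=I$ and $\Pi=KX$. In any direction,

$$\dot X=H^{-1}\dot L^T(I-\Pi)-X\dot KX,\qquad \dot\Pi=(I-\Pi)\dot KX+KH^{-1}\dot L^T(I-\Pi).\tag{7}$$

Consider type 1. The identity $A^lR(x)=x^lR(x)-\sum_{i<l}x^{l-1-i}A^i$ gives

$$\dot K=R(x)BEN(x)-KJ.$$

Here $J$ is the leading $m$ by $m$ part of the strictly block upper triangular matrix with $(i,l)$ block $x^{l-1-i}E$. This is valid for every $m$, because $K$ contains all of the blocks that precede any one of its columns. Summing a geometric series gives $sN(y)J=E(N(x)-N(y))$. Since $(I-\Pi)K=0$, Eq. (7) yields (4), along with

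$$\begin{aligned}s\dot S_1(y)&=-sS_1(y)R(x)BES_1(x)+E\big(S_1(x)-S_1(y)\big),\\ s\dot S_2(y)&=-sW^TR(y)U_1(x)ES_1(x).\end{aligned}$$

These are the two cases of (5) with $k=1$.

For type 2, the same expansion and $L^T(I-\Pi)=0$ give $\dot L^T(I-\Pi)=N(x)^TES_2(x)$. Then (7) yields (4), and also (5) for $j=1$. Using $sR(x)R(y)=R(y)-R(x)$,

$$s\dot S_2(y)=E\big(S_2(y)-S_2(x)\big)-sW^TR(y)U_2(x)ES_2(x),$$

which is the last case of (5).

For the determinant, write

$$T=\begin{bmatrix}I&0\\ sW^TR(y)R(x)B&I\end{bmatrix}+s\begin{bmatrix}N(y)\\ W^TR(y)K\end{bmatrix}H^{-1}\begin{bmatrix}-L^TR(x)B& N(x)^T\end{bmatrix}.$$

Sylvester's determinant identity gives

$$\det T\,\det H=\det\Big[\big(L^T+sN(x)^TW^TR(y)\big)\big(K-sR(x)BN(y)\big)\Big].\tag{8}$$

The polynomial $(x-z)z^l-(x-y)y^l$ in $z$ equals $y-z$ times a monic polynomial of degree $l$. Applying this to each column shows that

$$K-sR(x)BN(y)=(yI-A)R(x)KM_1,$$

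with $M_1$ unit upper triangular. In the same way, the first factor in (8) equals $M_2^TL^T(xI-A)R(y)$, with $M_2$ unit upper triangular. The product in (8) is therefore $M_2^THM_1$, and $\det T=1$.

For $\alpha,\beta>0$, the matrix with blocks $\alpha T_{11}$, $\beta T_{12}$, $T_{21}/\beta$, $T_{22}/\alpha$ comes from $T$ by row and column scalings of determinant one. Its norm is thus at least one. Its norm is also at most

$$\max(\alpha\|T_{11}\|,\|T_{22}\|/\alpha)+\max(\beta\|T_{12}\|,\|T_{21}\|/\beta).$$

Taking the infimum over $\alpha$ and $\beta$ gives (6). □

### 4.2. Bounding the projectors

**Theorem 5.** *Let $A$ be diagonalizable, let $(B,W)$ be a Gaussian start with parameter $\rho$, and let $0<\delta<1$. With probability at least $1-\delta$, all of $\Pi_1,\ldots,\Pi_{n_*}$ exist and satisfy*

$$\|\Pi_m\|\le\Gamma:=C\,\gamma\,\kappa^7\rho^6\,n^{52}\,\delta^{-12}.\tag{9}$$

**Proof.** By the change of basis in Section 3, it suffices to treat diagonal $A$ with $\kappa=1$. We assume the conclusions of Lemma 2. We will use repeatedly that the maximum of $\|M_1EM_2\|$ over $\|E\|=1$ is $\|M_1\|\|M_2\|$.

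*Step 1: The good event.* We first fix some points and submatrices. If $A$ has only one eigenvalue, the points are not needed.

Call $\mu\ne\lambda$ a neighbor of $\lambda$ if $|\mu-\lambda|<g$. By (2), $\lambda$ has at most $p-1$ neighbors. So some circle centered at $\lambda$, with radius in $[g/(2n),g/n]$, stays at distance at least

$$d=g/(4np)$$

from the spectrum. Let $\mathcal X_\lambda$ consist of $2n$ equally spaced points on this circle.

If $\lambda$ has neighbors, then by (2), $\lambda$ and its neighbors together occupy $k\le p$ coordinates. Let $B^{(\lambda)}$ and $W^{(\lambda)}$ be the submatrices of $B$ and $W$ in these $k$ rows and the first $k$ columns. For every $\lambda$, let $\Omega_\lambda$ be the leading $\nu_\lambda$ by $\nu_\lambda$ submatrix of $W^TP_\lambda B$. The determinants of these matrices are nonzero polynomials.

Now list the following functions of $(B,W)$, for all $m\le n_*$ and all $\lambda$:

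- the determinants of $H_m$, $\Omega_\lambda$, $B^{(\lambda)}$ and $W^{(\lambda)}$;
- the entries of $\Pi_m$ and of the matrices (3);
- the entries of $S_1(y)$ and $S_2(y)$, for $y\in\mathcal X_\lambda$.

There are at most $Cn^5$ functions. Each is a quotient of polynomials of degree at most $2n+1$. Apply Lemma 3 to all the nonzero numerators and denominators. With probability at least $1-\delta/2$, every listed $f$ satisfies $\|\nabla_\xi f\|\le Cn^7\delta^{-1}|f|$.

Put $\omega=\|(B,W)\|_F$. By Markov's inequality, $\omega\le\sigma\rho\sqrt{2/\delta}$ with probability at least $1-\delta/2$. Every complex direction $(\dot B,\dot W)$ equals $\mathcal L\zeta$ for some $\zeta\in\mathbb C^N$ with $\|\zeta\|\le\|(\dot B,\dot W)\|_F/\sigma$. So with probability at least $1-\delta$,

$$\|\dot f\|\le\tau\,\|f\|\,\frac{\|(\dot B,\dot W)\|_F}{\omega},\qquad \tau=C\rho n^8\delta^{-2}\ge1,\tag{10}$$

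in all directions at once. Here $f$ may be a listed function, or a matrix of rank at most $p$ whose entries are listed or identically zero. The matrix case costs a factor $\sqrt p$ for passing through the Frobenius norm, and this is included in $\tau$.

The rest of the proof is deterministic. Let $P=P_\lambda$ and $Q=P_\mu$ with $\lambda\ne\mu$. Note that

$$PK=PBN(\lambda).\tag{11}$$

So the columns of $P\Pi$ lie in the range of $PB$. In particular, every spectral block of $\Pi$ has rank at most $p$.

*Step 2: Diagonal blocks, and products of opposite blocks.* Let $F$ commute with $A$, and take $\dot B=FB$, $\dot W=0$. Then $\dot K=FK$, so

$$(\det H)^{\displaystyle\cdot}=\operatorname{tr}(F\Pi)\det H,\qquad\dot\Pi=(I-\Pi)F\Pi.\tag{12}$$

Taking $F=PFP$ of rank one and norm one in (10) gives

$$\|P\Pi P\|\le\tau.\tag{13}$$

If $m=n_*$, the ranges of $K$ and $L$ are the direct sums of the ranges of the $P_\lambda B$ and of the $P_\lambda W$. Then $\Pi$ commutes with each $P_\lambda$, and (13) finishes the proof. It also finishes the proof if there is only one eigenvalue. We exclude these two cases from now on.

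We claim that

$$\|z\|\le(\tau/\omega)\|W^Tz\|\qquad\text{for $z$ in the range of }PB.\tag{14}$$

Let $B_1$ and $W_1$ be the first $\nu_\lambda$ columns of $PB$ and $PW$, so that $\Omega_\lambda=W_1^TB_1$. Varying $W_1$ in (10), with $f=\det\Omega_\lambda$, gives $\|B_1\Omega_\lambda^{-1}\|\le\tau/\omega$. The matrices $B_1$ and $PB$ have the same range, so $z=B_1\Omega_\lambda^{-1}W_1^Tz$. This proves (14), and (14) implies $\|W^TP\|\ge\omega/\tau$.

Define

$$a=\|W^TP\Pi P\|,\qquad a'=\|W^TP(I-\Pi)P\|,\qquad\eta=aa'/\omega^2,$$

$$\tilde\eta=\|Q\Pi QB\|\,\|Q(I-\Pi)QB\|/\omega^2.$$

Both $\eta$ and $\tilde\eta$ are positive by Lemma 2. For $F=QFQ$, Eq. (12) shows that the matrices defining $a$ and $a'$ have derivatives $\mp(W^TP\Pi Q)F(Q\Pi P)$. So (10) gives

$$\|W^TP\Pi Q\|\,\|Q\Pi P\|\le\tau\min(a,a').$$

Since $a+a'\ge\|W^TP\|\ge\omega/\tau$, we have $\min(a,a')\le2\tau aa'/\omega$. Together with (14), this gives $\|P\Pi Q\|\|Q\Pi P\|\le2\tau^3\eta$. Exchanging $B$ with $W$ and $P$ with $Q$ gives the same bound with $\tilde\eta$. Hence

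$$\|P\Pi Q\|\,\|Q\Pi P\|\le2\tau^3\sqrt{\eta\tilde\eta}.\tag{15}$$

It remains to bound $\|Q\Pi P\|$ from below by a multiple of $\sqrt{\eta\tilde\eta}$.

*Step 3: Lower bounds near $\lambda$ and near $\mu$.* Put

$$\phi(x)=\|S_1(x)P\|\,\|S_2(x)P\|,\qquad\psi(y)=\|QU_1(y)\|\,\|QU_2(y)\|.$$

We show that there are $x\in\mathcal X_\lambda$ and $y\in\mathcal X_\mu$ with

$$\eta\le e\tau(g/n)\,\phi(x),\qquad\tilde\eta\le e\tau(g/n)\,\psi(y).\tag{16}$$

First we construct a $p$ by $p$ matrix $Y$ with

$$\|Y\|\le\tau,\qquad YW^TP=W^TP,\qquad YW^TP_{\lambda'}=0\ \text{ for each neighbor $\lambda'$ of }\lambda.$$

If there are no neighbors, take $Y=I$. Otherwise (10), applied to $\det W^{(\lambda)}$, gives $\|(W^{(\lambda)})^{-1}\|\le\tau/\omega$. Let $\widehat W$ consist of the $k$ rows of $W$ that belong to $\lambda$ and its neighbors, and let $\widehat P$ be the restriction of $P$ to those coordinates. Then

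$$Y=\widehat W^T\widehat P\,(W^{(\lambda)})^{-T}[I_k\ \ 0]$$

has the required properties.

Let $q(x)$ be the product of $(x-\lambda')/(\lambda-\lambda')$ over the distinct eigenvalues with $|\lambda'-\lambda|\ge g$. Then $q(\lambda)=1$, and $|q|\le(1+1/n)^n\le e$ on $\mathcal X_\lambda$. Consider the Kronecker product

$$h(x)=(x-\lambda)\,q(x)\,\big[S_1(x)P\big]\otimes\big[YS_2(x)P\big].$$

The matrix $Y$ removes the poles at the neighbors, and the scalar factors remove the others. So $h$ is a polynomial of degree less than $2n$, and $h(\lambda)$ is the average of $h$ over $\mathcal X_\lambda$. On that set, $\|h(x)\|\le e\tau(g/n)\phi(x)$.

At the center, $\|h(\lambda)\|=\|S_1(\lambda)P\|\,a'$. By (11), $W^TP\Pi P=W^TPB\,S_1(\lambda)P$, so $\|S_1(\lambda)P\|\ge a/\omega^2$. Thus $\|h(\lambda)\|\ge\eta$, and the first half of (16) follows. Exchanging $B$ and $W$ turns $S_1,S_2$ into $U_2^T,U_1^T$, which gives the second half.

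*Step 4: Moving from $x$ to $y$.* Take the points in (16). We claim that

$$\sqrt{\phi(x)}\le18np\gamma\tau\sqrt{\phi(y)}.\tag{17}$$

We may assume $x\ne y$. A direction of either type at $x$, with $\|E\|=1$, has norm at most $\omega/d$. Also $|s|\le\Delta+2g/n\le2\Delta$, so $|s|/d\le8np\gamma$. Multiply (5) on the right by $P$, apply (10) to $S_j(y)P$, and maximize over $E$. This gives

$$\|T_{jk}\|\,\|S_k(x)P\|\le(1+\tau|s|/d)\,\|S_j(y)P\|\le9np\gamma\tau\,\|S_j(y)P\|$$

for all four pairs $(j,k)$. Now multiply (6) by $\sqrt{\phi(x)}$. Each of the two terms on the left is at most $9np\gamma\tau\sqrt{\phi(y)}$, which proves (17).

*Step 5: Combining the estimates.* Use (4) at the point $y$, and apply (10) to $Q\Pi P$. For $k=1,2$,

$$\|QU_k(y)\|\,\|S_k(y)P\|\le(\tau/d)\,\|Q\Pi P\|.$$

So $\sqrt{\phi(y)\psi(y)}\le(\tau/d)\|Q\Pi P\|$. With (16) and (17),

$$\sqrt{\eta\tilde\eta}\le e\tau\frac gn\cdot18np\gamma\tau\cdot\frac\tau d\,\|Q\Pi P\|=72e\,np^2\gamma\tau^3\,\|Q\Pi P\|.$$

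In particular, $Q\Pi P\ne0$. Substituting in (15) and dividing by $\|Q\Pi P\|$ gives

$$\|P\Pi Q\|\le400\,np^2\gamma\tau^6.$$

By (13), the diagonal blocks satisfy this bound too. There are at most $n$ block rows and columns, so $\|\Pi\|\le400\,n^4\gamma\tau^6$. This is (9). □

Theorem 5 is useful because no loss accumulates from step to step. Each $\Pi_m$ is bounded directly, without using the Lanczos recurrence. The exponents also do not depend on the block size.

### 4.3. Convergence of block-QMR

**Theorem 6.** *Let $A$ be nonsingular and diagonalizable, let $(B,W)$ be a Gaussian start, and let $\Gamma$ be as in (9). With probability at least $1-\delta$, the block Lanczos process runs to dimension $n_*$ with $|\tilde v_j^Tv_j|\ge1/(2\Gamma)$, its right basis has condition number at most $2n\Gamma$, and*

$$\|r_m^G\|\le\|r_m^Q\|\le2n\Gamma\,\|r_m^G\|\tag{18}$$

*for all $m\le n_*$ and all $b$ in the range of $B$. Also, with probability at least $1-\delta$, all block-BiCG residuals exist and satisfy*

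$$\|r_m^B\|\le2\Gamma\operatorname{cond}(A)^6\,\|r_m^G\|.$$

**Proof.** The first part follows from Theorem 5 and Lemma 1. For the second, $(AB/\|A\|,W)$ is a Gaussian start with parameter at most $\rho\operatorname{cond}(A)$. Its projector $\Pi_m'$ has range $A\mathcal K_m$ and the same null space as $L_m^T$. So $r_m^B=(I-\Pi_m')b=(I-\Pi_m')r_m^G$. Apply Theorem 5 to $\Pi_m'$. □

This establishes Point 1. Every convergence bound for block-GMRES, such as those in [18], now holds for block-QMR with the extra factor $2n\Gamma$. By Example 2(c), the right-hand sides can be arbitrary if the two methods use the same random initial guess.

Theorem 6 also bears on Example 1. Consider restarted block-GMRES or block-GMRES-DR, with each cycle generating whole blocks. By induction on the cycles, its corrections after $m$ products lie in $\mathcal K_m$, however many approximate eigenvectors are kept. Suppose it reaches residual norm $\varepsilon/(2n\Gamma)$ with $m$ products. Then, whenever (18) holds, block-QMR reaches $\varepsilon$ with at most $2m$ products and $O(p)$ stored vectors.

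A matrix may be defective, or have enormous $\kappa$ or $\gamma$. A small random perturbation removes these cases.

**Corollary 7.** *Let $A$ be any matrix with $\|A\|\le1$, and let $0<\varepsilon<1/2$. Let $G$ have independent centered complex normal entries of variance $1/n$, and let $(B,W)$ be a Gaussian start independent of $G$. With probability at least $1-\delta-12/n$, the residuals for the matrix $A+\varepsilon G$ satisfy*

$$\|r_m^Q\|\le\big(n\rho/(\varepsilon\delta)\big)^{c}\,\|r_m^G\|$$

*for all $m\le n$ and all $b$ in the range of $B$.*

**Proof.** By [3, Theorem 1.4], the following hold together with probability at least $1-12/n$: the optimal eigenvector condition number of $A+\varepsilon G$ is at most $n^2/\varepsilon$, its eigenvalues are at least $\varepsilon^4/n^5$ apart, and $\|G\|\le4$. Then $\gamma\le6n^5/\varepsilon^4$. The perturbed matrix is nonsingular with probability one, so Theorem 6 applies. □

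### 4.4. Nested clusters of eigenvalues

We now turn to Point 2. The next matrix has two sequences of nested clusters. Each level of nesting contributes a random factor, and these factors can push the left and right Krylov spaces apart.

**Theorem 8.** *Let $p=2$, and let $B$ and $W$ have independent real standard normal entries. For every sufficiently large odd $n$, there is a diagonal matrix with distinct eigenvalues in $(1,2)$ such that, with probability at least $1/10$, both right-hand sides have*

$$\|r_{n-1}^Q\|\ge e^{c\sqrt n}\,\|r_{n-1}^G\|>0.$$

**Proof.** Let $n=2l+1$ with $l\ge3$. For small $\varepsilon>0$, put

$$t_i=\varepsilon^{\,i-l-1},\qquad\lambda_i=1+\frac1{1+t_i},\qquad i=1,\ldots,n.$$

Let $u$ and $v$ be unit normals to the ranges of $K_{n-1}$ and $L_{n-1}$. We first find their limits as $\varepsilon\to0$, with $n$ fixed.

The polynomials of degree less than $l$ in $\lambda$ are the functions $(1+t)^{1-l}q(t)$ with $\deg q<l$. So $u_i$ is proportional to $(-1)^i(1+t_i)^{l-1}D_i$, where $D_i$ is the minor obtained by deleting row $i$ from

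$$[B,\Theta B,\ldots,\Theta^{l-1}B],\qquad \Theta=\operatorname{diag}(t_i).$$

Write $[i,j]$ for the determinant of rows $i$ and $j$ of $B$. Expand $D_i$ along its $l$ pairs of columns. By the rearrangement inequality, there is a unique term of lowest order in $\varepsilon$. It pairs the remaining rows consecutively and gives the pairs the powers $l-1,\ldots,0$, in that order. Its coefficient is almost surely nonzero.

It follows that the order in $\varepsilon$ of $u_{i+1}/u_i$ is

$$\lceil i/2\rceil-1\quad(i\le l),\qquad\qquad\lceil i/2\rceil-l\quad(l<i\le2l).$$

These numbers sum to zero. They vanish for $i=1,2,2l-1,2l$, and in between they are first positive and then negative. So the limit of $u$ is supported on the first three and the last three coordinates. Call these two parts $u'$ and $u''$. Up to a common factor and fixed signs of the entries,

$$\begin{aligned}u'&=\big([2,3],\,[1,3],\,[1,2]\big)\prod_{k=2}^{l}[2k,2k+1],\\ u''&=\big([n-1,n],\,[n-2,n],\,[n-2,n-1]\big)\prod_{k=1}^{l-1}[2k-1,2k].\end{aligned}$$

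The limit of $v$ has parts $v'$ and $v''$, given by the same formulas in $W$.

Put $X_B=\log(\|u'\|/\|u''\|)$ and $X_W=\log(\|v'\|/\|v''\|)$. Each $[i,i+1]$ is the product of two row lengths and the sine of the angle between the rows. These angles are independent and uniform. In the ratio of the two products, all but six of the lengths cancel. So $X_B$ is the difference of two independent sums of $l-1$ independent copies of $\log|\sin\theta|$, plus a term bounded in probability. By the central limit theorem, $X_B/\sqrt n$ and $X_W/\sqrt n$ tend to independent centered normal variables with the same positive variance.

The cosine of the angle between $u'$ and $v'$ is almost surely nonzero, and its absolute value has a distribution that does not depend on $n$. Consider the event

$$X_W<-\alpha\sqrt n,\qquad X_B>-X_W+\alpha\sqrt n,\qquad|\cos\angle(u',v')|>1/n.$$

Its limiting probability as $n\to\infty$ approaches $1/8$ when $\alpha$ is small. Fix $\alpha>0$ so that its probability exceeds $1/9$ for all large $n$. On this event, put $\beta=e^{X_W}<e^{-\alpha\sqrt n}$. Then

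$$\|u''\|<\beta e^{-\alpha\sqrt n},\qquad\beta/(2n)\le|u'^Tv'|\le\beta.$$

The vector $z=A^{-1}u$ is normal to $A\mathcal K_{n-1}$, and $\|z\|\ge1/2$. Its limit has parts $u'$ and $u''/2$. So for large $n$, the limiting vectors satisfy

$$\|z-u\|<\beta e^{-\alpha\sqrt n},\qquad\beta/(4n)<|z^Tv|<2\beta.\tag{19}$$

The convergence is almost sure and the inequalities are strict. We can therefore fix $\varepsilon>0$ so that (19) and $\beta<e^{-\alpha\sqrt n}$ hold with probability at least $1/10$.

Let $b$ be a column of $B$. The possible residuals at step $n-1$ are the vectors $r$ with $z^Tr=z^Tb$. Here $z^Tb\ne0$ almost surely, because $[b,AK_{n-1}]$ is generically nonsingular, by the Vandermonde argument of Lemma 2. With $V=[v_1,\ldots,v_n]$ and $h=V^Tz$, the two minimization problems give

$$\|r_{n-1}^G\|=\frac{|z^Tb|}{\|z\|},\qquad\|r_{n-1}^Q\|=\frac{|z^Tb|\,\|Vh\|}{\|h\|^2}.$$

We have $v_n=\pm v$, so $|h_n|=|z^Tv|$. For $j<n$ we have $u^Tv_j=0$, so $|h_j|\le\|z-u\|$. By (19), $\sum_{j<n}|h_j|\le|h_n|/2$ when $n$ is large. Hence $\|Vh\|\ge|h_n|/2$ and $\|h\|^2\le2h_n^2$. The ratio of the two residual norms is at least

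$$\frac1{8|h_n|}\ge\frac{e^{\alpha\sqrt n}}{16}.$$

This proves the theorem with $c=\alpha/2$. □

So $\gamma$ cannot be removed from Theorems 5 and 6. The example concerns only the ratio of the residuals, at a late step where the block-GMRES residual is already very small. The next theorem shows that the exponent $1/2$ is sharp.

**Theorem 9.** *Let $B$ and $W$ have independent standard normal entries. Suppose that $A$ is real symmetric and the entries are real, or that $A$ is normal and the entries are complex. Let $0<\delta<1$ and $\ell=\log(n/\delta)$. Whatever the eigenvalues are, with probability at least $1-\delta$,*

$$\|r_m^Q\|\le\exp\big(C\sqrt{n\ell}+C\ell\big)\,\|r_m^G\|$$

*for all $m\le n_*$ and all $b$ in the range of $B$.*

**Proof.** By orthogonal or unitary invariance, we may take $A$ diagonal. Use the event (10), with $\delta/2$ in place of $\delta$. Its constant $\tau$ does not involve $\gamma$, and $\log\tau\le C\ell$. Taking $F=e_je_j^T$ in (12) gives $|\Pi_{jj}|\le\tau$ and, for $i\ne j$,

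$$|\Pi_{ij}\Pi_{ji}|\le\tau|\Pi_{ii}|\le\tau^2.\tag{20}$$

Let $f_{ij}=\Pi_{ij}\det H$. If $k_i^T$ and $l_j^T$ denote rows of $K$ and $L$, then $f_{ij}=\det(H+l_jk_i^T)-\det H$. Changing one row of $B$ or $W$ changes each of these two matrices by a term of rank at most one, linear in that row. So $f_{ij}$ is affine in each row of $B$ and of $W$. We may assume that it is not identically zero. Since $f_{ji}(B,W)=f_{ij}(W,B)$, the variables $\log|f_{ij}|$ and $\log|f_{ji}|$ have the same mean.

Condition on all rows but one. Then $f_{ij}$ is distributed as $\alpha+\beta\zeta$, where $\zeta$ is standard normal and almost surely $(\alpha,\beta)\neq(0,0)$. The variable $(\alpha+\beta\zeta)/(|\alpha|+|\beta|)$ has a uniformly bounded second moment. Its density is uniformly bounded within distance $1/4$ of zero. So its absolute moments of orders $1/2$ and $-1/2$ are uniformly bounded. Writing $Y=\log|f_{ij}|$, and $\mathbb E'$ for the average over the free row, we get

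$$\mathbb E'\exp\big(|Y-\mathbb E'Y|/2\big)\le C.$$

Now reveal the $2n$ rows in order. By independence and Jensen's inequality, the martingale differences of $Y$ satisfy the same conditional exponential bound. Their conditional moment generating functions are therefore at most $e^{Ct^2}$ for $|t|\le1/4$. It follows that

$$\Pr\{|Y-\mathbb EY|>u\}\le2\exp\big(-c\min(u^2/n,\,u)\big).$$

Take a union bound over $i$, $j$ and $m$. With probability at least $1-\delta/2$, all the ratios $|f_{ij}/f_{ji}|$ are at most $\exp(C\sqrt{n\ell}+C\ell)$. Since

$$|\Pi_{ij}|^2=|\Pi_{ij}\Pi_{ji}|\,|f_{ij}/f_{ji}|,$$

inequality (20) bounds every $\|\Pi_m\|$ by an expression of the same form. Lemma 1 finishes the proof. □

## 5. Conclusion

We have compared block-QMR with unrestarted block-GMRES for diagonalizable matrices and Gaussian starts, in exact arithmetic. With high probability the Lanczos basis is polynomially conditioned in terms of $n$, $\kappa$, $\gamma$ and $\rho$, and the two residuals agree to within such a factor at every step. In this sense block-QMR inherits the deflation of eigenvalues that occurs in the combined subspace, as Morgan suggested. Nested clusters can destroy the polynomial bound. For real symmetric matrices and independent standard normal blocks of size two, the worst loss is $\exp(n^{1/2+o(1)})$.

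Several questions remain. The exponents in (9) come from crude union bounds, and Table 1 suggests that the typical loss is far smaller. Theorem 8 requires some dependence on $\gamma$, but the true dependence may be much weaker than linear. The real choice $W=B$ is not covered, and defective matrices are covered only after a perturbation. Finally, rounding errors destroy biorthogonality, so a finite precision version of Theorem 6 would need new ideas.
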